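# A Short Proof of the Effect Restoration Formula under Measurement and Selection Biases

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Adamo's Theorem S-KP. In a recursive Gaussian linear Structural Equation Model (SEM), under backdoor and conditional independence conditions, this theorem recovers a total causal effect from a selected sample by means of two proxies of a hidden confounder. Once the causal effect is subtracted from the outcome, its formula becomes an equality between two products of the same four factors. No parameter of the confounder has to be restored and no linear system has to be solved. As in the original, the denominator of the formula must be nonzero, and we show that this tacit requirement cannot be dropped. Under the same hypotheses, when the sample is cut at a threshold of the selection variable, the effect is recoverable even if that variable is not recorded.

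**Keywords:** causal effect; measurement bias; selection bias; proxy variable; tetrad.

## 1. Introduction

The effect of a tax audit on later declarations is hard to measure for two reasons. The true turnover, which influences both the audit result and the declarations, is seen only through proxies, and the taxpayers in the sample are not drawn at random. Adamo [1] handles both difficulties by combining the effect restoration method of Kuroki and Pearl [2] with the selection-backdoor criterion of Bareinboim, Tian and Pearl [3]. The outcome, Theorem S-KP, gives conditions under which the total effect in a Gaussian linear SEM is a rational function of five conditional covariances.

Here we prove that theorem wherever this function is defined. We use only the Markov property of the model and elementary facts about Gaussian variables. Section 2 reviews the available arguments and fixes the notation. Section 3 contains the proof and a complement on selection. Section 4 shows what happens when the denominator vanishes.

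## 2. Materials and Methods

### 2.1 Previous works

Write X for the treatment, Y for the outcome, U for the hidden confounder, W and Z for its proxies, and S for the selection variable.

The proof in [1] first expresses the total effect as a regression coefficient involving U, by integrating the adjustment formula of [3]. Following [2], it then restores a rescaled conditional variance of U from three product identities, substitutes it in that coefficient and simplifies.

Cai and Kuroki [4, Theorem 1] had obtained an equivalent expression, with covariates in place of S, from the backdoor theorem, two regression lemmas and six covariance expansions. Their covariates must belong to a backdoor set, which excludes a selection variable affected by X.

The shortest argument we know comes from proximal causal inference [5,6,7] and is set out in [8, Section 2.2]. It starts from linear models for the conditional means of Y and W and averages both over U. It then solves the second for the conditional mean of U and substitutes in the first. To reach Theorem S-KP in this way one carries S along, invokes the backdoor theorem to recognize the coefficient of X as the total effect, solves two equations for that coefficient and a nuisance coefficient, and rewrites the solution in the required covariances.

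Formulas of this kind can also be written as ratios of determinants [9,10]. In [9] they are derived by deleting an arc and showing, through trek separation, that a covariance minor vanishes.

### 2.2 This contribution

Our observation is that the formula of Theorem S-KP, exactly as written, is a vanishing tetrad for $Y-\tau_{YX}X$ and W, provided that *the two columns of the tetrad are conditioned on different sets*. The single line (5) below then replaces the elimination of U, the linear system and the final rewriting. The causal step is proved directly, so neither the backdoor theorem nor its selection version is invoked.

The ingredients are not new. Tetrads go back to Spearman [11]. Subtracting the effect from the outcome is the device of structural nested models [12] and auxiliary variables [13], and it is combined with vanishing minors in [9]. Deleting the arcs that leave X is Pearl's reading of the backdoor criterion [14]. Apart from S, equation (4) is the pair of mean models from which [8] starts.

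### 2.3 Mathematical and probabilistic graphical tools

A recursive Gaussian linear SEM is a system $\mathbf V=\mathbf{CV}+\boldsymbol\Xi$, where $\mathbf C$ holds the arc coefficients of a directed acyclic graph and the disturbances $\Xi_j$ are independent Gaussian variables of positive variance. Thus $\mathbf V$ has a positive density. Let $w(\pi)$ be the product of the coefficients along a directed path $\pi$, with $w(\pi)=1$ for a path of length zero. Repeated substitution gives

$$V_i=\sum_j\ \sum_{\pi\text{ from }V_j\text{ to }V_i} w(\pi)\,\Xi_j. \tag{1}$$

We write $\sigma_{PQ.\mathbf T}=\mathrm{Cov}[P,Q\mid\mathbf T]$ and $\beta_{PU}=\sigma_{PU}/\sigma_{UU}$. For jointly Gaussian variables, conditional means are affine and conditional covariances do not depend on the conditioning value. If Q and the members of $\mathbf T$ belong to a list of variables $\mathbf F$, iterated expectation gives

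$$\sigma_{PQ.\mathbf T}=\mathrm{Cov}\big[\,E[P\mid\mathbf F],\,Q\mid\mathbf T\,\big]. \tag{2}$$

A set $\mathbf T$ *blocks* a path if it contains a non-collider of the path, or if some collider of the path lies outside $\mathbf T$ together with all its descendants. It *d-separates* two sets if it blocks every path between them. We use one graphical fact: in a recursive SEM with independent disturbances, sets that are *d*-separated by $\mathbf T$ are independent given $\mathbf T$ [14, Theorems 1.2.4 and 1.4.1].

## 3. Results

### 3.1 Effect restoration with selection bias

As in [1], a unit enters the sample when $S\le s$, and U is the only unobserved variable. A quantity is *identifiable* if the population law of the observed variables determines it. It is *selection-recoverable* if their law given $S\le s$ determines it.

**Definition 1 (total causal effect)**

The total effect $\tau_{YX}$ is the sum of $w(\pi)$ over the directed paths $\pi$ from X to Y.

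**Definition 2 (selection-backdoor criterion)**

U satisfies the criterion relative to (X,Y) given S when:

- U is not a descendant of X;
- U blocks every backdoor path, that is, every path between X and Y with an arrow into X;
- {X,U} *d*-separates S from Y.

The general criterion in [1,3] also has a clause on the measurement of the adjustment variables. It plays no role here, since U is hidden.

**Theorem S-KP (Adamo [1])**

Consider a recursive Gaussian linear SEM on $\{Y,X,S,W,U,Z_1,Z_2\}$, where $W,Z_1,Z_2$ are proxies of U and $\alpha_{WU}$ is the coefficient of the arc $U\to W$. Let Z be either $Z_1$ or $Z_2$, and assume that:

1) U satisfies the selection-backdoor criterion relative to (X,Y) given S;
2) any two of Y, Z, W, S are *d*-separated by {X,U};
3) $X\perp\!\!\!\perp W\mid\{U,S\}$, $\ S\perp\!\!\!\perp W\mid U$, $\ \sigma_{XW.S}=\sigma_{XU.S}\alpha_{WU}$ and $\sigma_{YW.S}=\sigma_{YU.S}\alpha_{WU}$.

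Then, whenever the quotient below is defined (that is, $\sigma_{WZ.XS}\ne0$), the total effect is identifiable and selection-recoverable, with

$$\tau_{YX}=\frac{\sigma_{XY.S}\,\sigma_{WZ.XS}-\sigma_{YZ.XS}\,\sigma_{WX.S}}{\sigma_{XX.S}\,\sigma_{WZ.XS}}. \tag{3}$$

**Proof**

Put $R=Y-\tau_{YX}X$. Delete the arcs leaving X and keep the same disturbances. This changes neither X nor its non-descendant U. In (1), Y loses the terms whose path visits X, and cutting these paths at X shows that the lost terms sum to $\tau_{YX}X$. So Y becomes R. Every remaining path between X and Y is a backdoor path, and U still blocks it, because deleting arcs creates no descendants. Hence $R\perp\!\!\!\perp X\mid U$.

Also $W\perp\!\!\!\perp X\mid U$, since by 3) the laws of W given (U,S,X), given (U,S) and given U coincide. By 2), each of R and W is independent of (Z,S) given (U,X). Therefore, for both $P=R$ and $P=W$,

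$$E[P\mid U,X,Z,S]=E[P\mid U,X]=E[P\mid U]=\text{const}+\beta_{PU}U. \tag{4}$$

By (2), we may replace R by $\beta_{RU}U$ and W by $\beta_{WU}U$ at both ends of the next line:

$$\sigma_{RX.S}\,\sigma_{WZ.XS}\;=\;\beta_{RU}\,\beta_{WU}\,\sigma_{UX.S}\,\sigma_{UZ.XS}\;=\;\sigma_{RZ.XS}\,\sigma_{WX.S}. \tag{5}$$

Since $\sigma_{RX.S}=\sigma_{XY.S}-\tau_{YX}\sigma_{XX.S}$ and $\sigma_{RZ.XS}=\sigma_{YZ.XS}$, this is (3) with its denominator cleared.

Finally, every covariance in (3) involves only observed variables and is conditional on S. Given a retained value of S, the sample and the population have the same law, so these covariances are the same in both. ♦

The proof uses less than the theorem assumes. It does not need the separation of Y from W, the separation of Z from S, the two covariance equations in 3), or population-level data on the proxies. It applies unchanged if the SEM has further variables, or if S is a vector and the sample is any event of positive probability determined by S. It also covers the case $\sigma_{YZ.XS}=0$, whereas the calculation in [1] divides by this covariance.

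### 3.2 Causal effect with an unrecorded selection variable

Formula (3) presupposes that S is recorded in the sample. In the setting of [3], one knows only that a unit was selected. Recoverability holds in this stricter sense too. For this complement, which the preceding proof does not need, we use the elimination of [7,8] and check that its rank condition survives truncation.

**Proposition 1**

Under conditions 1)–3) and $\sigma_{WZ.XS}\neq0$, the law of (X,Y,Z,W) given $S\le s$ determines $\tau_{YX}$.

**Proof**

Let $E^*$ denote expectation given $S\le s$, and put $m=E^*[W\mid X,Z]$. Since $\sigma_{WZ.XS}=\beta_{WU}\sigma_{UZ.XS}$, we have $\beta_{WU}\ne0$. Averaging (4) in the sample gives

$$E^*[Y\mid X,Z]=\text{const}+\tau_{YX}X+(\beta_{RU}/\beta_{WU})\,m.$$

The given law determines both the left side and m. It therefore determines $\tau_{YX}$, provided that m is not almost surely an affine function of X.

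Write $E[W\mid X,Z,S]=c+pX+qZ+rS$, where $q=\sigma_{WZ.XS}/\sigma_{ZZ.XS}\neq0$. Then

$$m=c+pX+qZ+r\,h(X,Z),\qquad h(X,Z)=E^*[S\mid X,Z]\le s.$$

In the sample, (X,Z) has a positive density on the whole plane. If m were affine in X, then for almost every x the function $z\mapsto qz+r\,h(x,z)$ would be constant almost everywhere. This is impossible, because $r\,h$ is bounded on at least one side while $qz$ is unbounded on both. ♦

## 4. Discussion

The requirement $\sigma_{WZ.XS}\ne0$ is left implicit in [1]. The following example shows that it does not follow from conditions 1)–3), and that without it even identifiability can fail.

Fix $v\in\{1,2\}$. Take independent centred Gaussian variables $X,N_1,N_2,N_S$ of variance 1, and $N_U,N_W,N_Y$ of variances $v$, $3-v$ and $2-1/v$. Define a joint law by

$$U=X+N_U,\qquad Z_1=X+N_1,\qquad Z_2=X+N_2.$$

Represent this law as a recursive SEM in the order $U,Z_1,Z_2,X$, by regressing each variable on its predecessors. Then add the structural equations

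$$S=X+N_S,\qquad W=U+N_W,\qquad Y=(U-X)/v+N_Y.$$

Here U has no parents. The variables S, W and Y have no children and have their parents in {X,U}, and U is the only parent of W. Conditions 1)–3) follow for both choices of Z, and all three proxies are correlated with U.

The pair $(W-X,\,Y)=(N_U+N_W,\ N_U/v+N_Y)$ is independent of $(X,Z_1,Z_2,S)$, so $\sigma_{WZ.XS}=0$. For both values of v, this pair has variances 3 and 2 and covariance 1. The two models thus have the same observed law, while $\tau_{YX}=-1/v$ differs between them.

### 4.1 Concluding remarks

Under the hypotheses of Theorem S-KP, both $Y-\tau_{YX}X$ and W depend on (X,Z,S) only through U. Their covariances with X and Z therefore factor, and (3) follows by reordering the factors. Selection costs no further calculation, because the formula already conditions on S.
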